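# An Entropy Bound for Convex Minimization with a (δ, L)-Model Oracle over an Arbitrary Convex Compact Set in Euclidean Space

Claude

*Autonomous unpublished manuscript*

**Abstract**—A convex function is minimized over a convex compact set $Q\subset\mathbb R^n$ of diameter $D$, using an oracle that returns a $(\delta,L)$-model in the Euclidean norm. We show that the radius in the estimate of the fast gradient method can be replaced, up to a logarithm, by the entropy number $e_N$, the least radius of $2^N$ balls covering $Q$. If $Q$, $L$ and $\delta$ are known, then $O(N)$ oracle calls give the error $O(Le_N^2\ln^2(2+D/e_N)/N^2+N\delta)$, with absolute constants. This bound is not sharp for every set. However, for $\delta=0$, deterministic methods and sufficiently large dimension, the same scheme is optimal up to logarithms on all unconditional sets and on bounded monotone sequences, where the rate is $N^{-4}$. It is optimal up to constants on $\ell_p$-balls with $1\le p\le2$. Only oracle calls are counted.

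**Keywords:** fast gradient descent, model of function, entropy numbers, center of gravity method, oracle complexity

## 1. INTRODUCTION

### 1.1. Motivation

Gasnikov and Tyurin [1] extended Nesterov's fast gradient method [2] and the inexact oracle of [3] to arbitrary convex local models. One estimate,

$$F(x_N)-F_*=O\left(\frac{LR^2}{N^2}+N\delta\right),\tag{1}$$

then covers smooth, composite, minimax and many other problems. In this approach, all known structure is handed to an auxiliary problem. The feasible set $Q$ is part of that structure, but its shape has no effect on (1), which contains only a radius. The matching lower bounds [4, 5] are proved on balls. We ask how much faster the oracle of [1] can be used on an arbitrary set.

Several special cases are understood. In small dimension, the center of gravity method [6] converges linearly. Obozov and Gasnikov [7] found the exact transition between this regime and (1) for a Euclidean ball. In large dimension, Guzmán [8] asked for the complexity on an $\ell_p$-ball when regularity is measured in a different $\ell_q$-norm. This question was recently settled up to logarithms in [9, 10] for nonsmooth functions and in [11] for smooth ones. In particular, the optimal rate on the $\ell_1$-ball under Euclidean smoothness is $N^{-3}$ up to logarithms [11, 12]. Whether the logarithms are necessary is asked in [12]. The methods of [10–12] follow a slowly moving point in a nested sequence of convex sets. For the Steiner point, the standard estimate of the movement is proportional to the Gaussian width of $Q$ [13], and it does not lead beyond $N^{-3}$.

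### 1.2. The Result

Let $e_N=e_N(Q)$ be the least $\rho$ such that $Q$ can be covered by $2^N$ Euclidean balls of radius $\rho$. Our main result, Theorem 2, concerns $(\delta,L)$-models in the Euclidean norm with known $L$ and $\delta$. For every convex compact $Q$ of diameter $D$, it gives a point $x$ with

$$F(x)-F_*\le\frac{256\,L\,e_N^2}{N^2}\ln^2\left(2+\frac D{e_N}\right)+16N\delta\tag{2}$$

after $O(N)$ oracle calls.

Thus a method can perform almost as well as if it had been told which of the $2^N$ balls contains the solution, and the oracle error accumulates no faster than in (1). Estimate (2) contains both the fast gradient rate and linear convergence in fixed dimension. It turns any entropy estimate $e_N=O(N^{-a})$ into the rate $N^{-2-2a}$, up to a logarithmic factor.

Section 2 constructs a fast method whose parameter is a log-concave probability density, used in place of a prox-function. This part holds in any norm. Section 3 builds a suitable density from a covering of $Q$ and proves (2). Section 4 treats particular sets and classes of functions and compares the upper bounds with lower bounds. The lower bound used there is proved in the Appendix.

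## 2. THE FAST METHOD WITH A LOG-CONCAVE PRIOR

Fix a norm $\|\cdot\|$ on $\mathbb R^n$, with dual norm $\|\cdot\|_*$. The problem is

$$F(x)\to\min_{x\in Q},$$

under the following assumptions.

1. $Q$ is a known convex compact set of diameter $D>0$.
2. $F$ is convex and continuous on $Q$. We denote a minimizer by $x_*$ and put $F_*=F(x_*)$.
3. At any requested $y\in Q$, the oracle returns a $(\delta,L)$-model, where $L>0$ and $\delta\ge0$ are known.

**Definition 1** (see [1]). A continuous convex function $\Psi_y$ on $Q$ is a *$(\delta,L)$-model* of $F$ at $y$ if

$$\Psi_y(x)\le F(x)\le\Psi_y(x)+\frac L2\|x-y\|^2+\delta\qquad\forall x\in Q.\tag{3}$$

In the notation of [1], $\Psi_y(x)=F_\delta(y)+\psi_\delta(x,y)$. Computations with $Q$ and with the models already received are not charged. Below, $\mathrm{KL}$ is the Kullback–Leibler divergence, and $C$ denotes absolute constants.

**Definition 2.** A log-concave probability density $\mu$ on $\mathbb R^n$ is an *$(r,m)$-prior* for $Q$, where $r>0$, if for every $x\in Q$ there is a random vector $\xi$ such that

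$$\mathbb E|\langle g,\xi\rangle|\le r\|g\|_*\quad\forall g\in\mathbb R^n,\qquad \mathrm{KL}\big(\mathrm{law}(x+\xi)\,\|\,\mu\big)\le m.$$

Only the one-dimensional projections of $\xi$ have to be small. Its norm may be much larger than $r$, and this makes dimension-free estimates possible.

The method localizes the pair $(x_*,F_*)$ by centers of gravity and maintains an upper bound $f_k\ge F(x_k)$. Localization was combined with acceleration in [14] and, more recently, in [7, 11, 12]. The additional level coordinate, the form of the function $\varphi$ and the step $\gamma_k$ below follow [7].

### Algorithm

**Input data:** a point $y_0\in Q$, the constants $L$ and $\delta$, an $(r,m)$-prior $\mu$, and an integer $N\ge1$. Put

$$b=8r,\quad M=4Lb^2,\quad \varepsilon=\frac MN+16N\delta,\quad \Delta=\frac{LD^2}2+\delta,\quad \varphi(t)=\frac{4M}t+4\ln\frac\Delta t .$$

**Step 0:** Call the oracle at $y_0$ and set

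$$x_0\in\operatorname{Arg\,min}_{Q}\Psi_{y_0},\qquad f_-:=\Psi_{y_0}(x_0),\qquad f_0:=f_-+\Delta,\qquad \omega_0\equiv1 .$$

**Step k + 1:** On $\mathbb R^n\times\mathbb R$ define

$$p_k(u,\lambda)=\mu(u)\,\omega_k(u,\lambda)\,e^{-\varphi(f_k-\lambda)}\quad\text{if } f_-\le\lambda\le f_k-\frac\varepsilon2,$$

and $p_k=0$ otherwise. Let $V_k=\int p_k$. If $V_k=0$, stop. Otherwise, let $(u_k,\lambda_k)$ be the center of gravity of $p_k$, and put

$$h_k=f_k-\lambda_k,\qquad\gamma_k=\frac{h_k}{h_k+M},\qquad B_k=\{x:\|x-u_k\|\le b\}.$$

If $Q\cap B_k=\emptyset$, set $E_k=Q\times\mathbb R$. Otherwise, choose $a_k\in Q\cap B_k$, call the oracle at

$$y_{k+1}:=(1-\gamma_k)x_k+\gamma_ka_k,$$

and set $E_k=\{(z,\lambda):z\in Q,\ \Psi_{y_{k+1}}(z)\le\lambda\}$. Then perform one of two updates.

*Descent.* If some $z_k\in B_k$ satisfies $(z_k,\lambda_k)\in E_k$, set

$$x_{k+1}:=(1-\gamma_k)x_k+\gamma_kz_k,\qquad f_{k+1}:=f_k-\frac{\gamma_kh_k}4,\qquad\omega_{k+1}:=\omega_k .$$

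*Cut.* Otherwise, find $(g,s)\ne0$ with $s\ge0$ and

$$\ell(z,\lambda):=\langle g,z-u_k\rangle-s(\lambda-\lambda_k)+b\|g\|_*\le0\qquad\forall(z,\lambda)\in E_k.\tag{4}$$

Set $x_{k+1}:=x_k$, $f_{k+1}:=f_k$, and

$$\omega_{k+1}:=\omega_k\exp\left(-\frac{\max\{\ell,0\}}{b\|g\|_*}\right)\ \text{ if }g\ne0,\qquad \omega_{k+1}:=\omega_k\mathbf 1_{\{\lambda\ge\lambda_k\}}\ \text{ if }g=0 .$$

**Remark 1.** At a cut, the convex sets $E_k$ and $B_k\times(-\infty,\lambda_k]$ are disjoint, and a hyperplane separating them gives (4). Since $\varphi$ is convex, every $p_k$ is log-concave. In particular, its center of gravity exists when $V_k>0$.

We use Grünbaum's inequality for log-concave distributions [15]: a half-space whose boundary passes through the center of gravity has probability at least $1/e$.

**Lemma 1.** *At every step, $F(x_k)\le f_k$ and $V_k\le\Delta e^{-k/4}$.*

**Proof.** By (3), $F(x_0)\le f_0$. Since $\varphi\ge0$ on $(0,\Delta]$, we have $V_0\le\Delta$.

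Consider a descent and write $h=h_k$, $\gamma=\gamma_k$. The definition of $\varepsilon$ gives $\varepsilon\ge16\delta$ and $\varepsilon^2\ge64M\delta$. Since $h\ge\varepsilon/2$,

$$\gamma h=\frac{h^2}{h+M}\ge\frac{\varepsilon^2}{2\varepsilon+4M}\ge4\delta .$$

Also $\|x_{k+1}-y_{k+1}\|\le2\gamma b$ and $\gamma M\le h$. Convexity of the model and (3) now give

$$F(x_{k+1})\le(1-\gamma)f_k+\gamma\lambda_k+\frac{\gamma^2M}2+\delta\le f_k-\gamma h+\frac{\gamma h}2+\frac{\gamma h}4=f_{k+1}.$$

This proves the first claim.

Both updates give $p_{k+1}\le p_k$ everywhere. We check that $p_{k+1}\le p_k/e$ on a half-space whose boundary contains $(u_k,\lambda_k)$. For a cut, take the half-space $\ell>b\|g\|_*$. For a descent, take $\lambda\ge\lambda_k$. There $t=f_k-\lambda\le h$, and wherever $p_{k+1}>0$,

$$\varphi\left(t-\frac{\gamma h}4\right)-\varphi(t)\ge\frac{\gamma h}4|\varphi'(h)|=\frac{\gamma(M+h)}h=1 .$$

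By Grünbaum's inequality, $V_{k+1}\le\big(1-e^{-1}(1-e^{-1})\big)V_k\le e^{-1/4}V_k$. ∎

**Lemma 2.** *If $f_k>F_*+\varepsilon$, then*

$$\ln V_k\ge\ln\frac\varepsilon2-m-\varphi\left(\frac\varepsilon2\right)-\frac k8 .$$

**Proof.** Let $\xi$ correspond to $x_*$ in Definition 2. Let $\lambda$ be independent of $\xi$ and uniform on $[F_*,F_*+\varepsilon/2]$. Then $f_-\le\lambda\le f_k-\varepsilon/2$, so $\varphi(f_k-\lambda)\le\varphi(\varepsilon/2)$.

By (3), the point $(x_*,\lambda)$ belongs to every $E_j$. Hence a cut with $g=0$ contributes the factor 1 to $\omega_k(x_*+\xi,\lambda)$. For a cut with $g\ne0$, inequality (4) gives

$$\mathbb E\,\frac{\max\{\ell(x_*+\xi,\lambda),0\}}{b\|g\|_*}\le\frac{\mathbb E|\langle g,\xi\rangle|}{b\|g\|_*}\le\frac18 .$$

Let $q$ be the density of $(x_*+\xi,\lambda)$. By Jensen's inequality, $\ln V_k\ge\mathbb E_q\ln(p_k/q)$. The preceding bounds and Definition 2 give the claim. ∎

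**Theorem 1.** *Let $\mu$ be an $(r,m)$-prior for $Q$. If the algorithm has stopped at $x_k$, or if $k>8m+64N+40\ln(1+ND^2/r^2)$, then*

$$F(x_k)-F_*\le\frac{256Lr^2}N+16N\delta.\tag{5}$$

*In particular, (5) is reached with at most $C\big(m+N+\ln(1+D/r)\big)$ oracle calls.*

**Proof.** The right-hand side of (5) equals $\varepsilon$. If (5) fails, then $f_k>F_*+\varepsilon$. By Lemma 2, $V_k>0$, so the algorithm has not stopped. Comparing Lemmas 1 and 2, we get

$$\frac k8\le m+\frac{8M}\varepsilon+5\ln\frac{2\Delta}\varepsilon .$$

It remains to note that $M/\varepsilon\le N$ and $2\Delta/\varepsilon\le1+ND^2/r^2$, and that each step makes at most one call. ∎

## 3. THE PRIOR GENERATED BY A COVERING OF THE FEASIBLE SET

From now on, the norm is the Euclidean norm $|\cdot|$, with unit ball $B$. Let $\Gamma$ be the standard Gaussian law, and let $Z\sim\Gamma$ unless another law is indicated. The Gaussian width of a compact set $A$ is $w(A)=\mathbb E\max_{a\in A}\langle a,Z\rangle$.

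Call a law $\nu$ *regular* if its density with respect to $\Gamma$ is log-concave. For a regular $\nu$ and a 1-Lipschitz function $\chi$, we have (see [16, Chapter 5])

$$\mathbb E_\nu e^{s(\chi-\mathbb E_\nu\chi)}\le e^{s^2/2}\qquad\forall s\in\mathbb R.\tag{6}$$

By the variational formula for the divergence, every law $\nu'$ then satisfies

$$|\mathbb E_{\nu'}\chi-\mathbb E_\nu\chi|\le\sqrt{2\,\mathrm{KL}(\nu'\|\nu)}.\tag{7}$$

In particular, the mean of $\nu'$ has norm at most $\sqrt{2\,\mathrm{KL}(\nu'\|\Gamma)}$.

To obtain (2), we need a prior with $m=O(N)$ and $r$ close to $e_N/\sqrt N$. A mixture of Gaussians centered on a net of $Q$ has these parameters, but it is not log-concave. We therefore spread the density over the convex hull of the net. The next lemma shows that the cost of doing so is controlled by a local Gaussian width. The normalizing integral in it is the Wills functional, and estimates of this kind are known [17, 18].

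**Lemma 3.** *Let $K$ be a convex compact set with $Q\subset K+\rho B$. Suppose that $K$ is a union of at most $e^{m_0}$ sets of diameter at most $\rho$. For any $r>0$, the density $\mu(u)\propto\exp\big(-\operatorname{dist}(u,K)^2/(2r^2)\big)$ is an $(r,m)$-prior for $Q$ with*

$$m=m_0+\frac{w\big((K-K)\cap\rho B\big)}r+\frac{\rho^2}{r^2}.$$

**Proof.** The density is log-concave because $K$ is convex. Put

$$\mathcal W(A)=(2\pi r^2)^{-n/2}\int e^{-\operatorname{dist}(u,A)^2/(2r^2)}\,du$$

and take $\xi=rZ$, so that $\mathbb E|\langle g,\xi\rangle|\le r|g|$. For $x\in Q$, we have $\mathbb E\operatorname{dist}(x+\xi,K)^2\le\rho^2+nr^2$. Therefore

$$\mathrm{KL}\big(\mathrm{law}(x+\xi)\|\mu\big)\le\ln\mathcal W(K)+\frac{\rho^2}{2r^2}.$$

The functional $\mathcal W$ is monotone, translation invariant and subadditive under unions. Each piece of $K$ lies in a translate of $A=(K-K)\cap\rho B$, so $\mathcal W(K)\le e^{m_0}\mathcal W(A)$. Finally, the support function of $A$ is $\rho$-Lipschitz, and (6) gives

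$$\mathcal W(A)=\mathbb E\exp\max_{a\in A}\left(\frac{\langle a,Z\rangle}r-\frac{|a|^2}{2r^2}\right)\le\exp\left(\frac{w(A)}r+\frac{\rho^2}{2r^2}\right).\qquad∎$$

The choice $K=Q$ does not suffice in general: a small ball of very large dimension has a large width, although one ball covers it. The main lemma excludes this effect for the convex hull of a net. Milman and Szarek [19] proved an estimate of this type with the cube of the logarithm, assuming a covering of the convex hull itself. We assume a dual covering and obtain the first power by an information argument.

**Lemma 4.** *Let $m\ge1$, and let $T=-T\subset RB$ have at most $e^m$ points. Put $\|\theta\|_T=\max_{t\in T}\langle t,\theta\rangle$. Suppose that there is a set $\Theta$ of at most $e^m$ points such that every $\theta\in B$ satisfies $\|\theta-\theta'\|_T\le\rho$ for some $\theta'\in\Theta$. Then*

$$W:=w(\operatorname{conv}T\cap\rho B)\le(23+52k)\rho\sqrt m,\qquad k=\lceil2\log_2(2+R/\rho)\rceil .$$

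**Proof.** Put $\eta=\rho\sqrt m$ and suppose that $W>(23+52k)\eta$. We reveal information about $Z$ in rounds. We then show that a variable of entropy less than $4m$ retains at least $4m$ of this information, which is impossible. Mutual information is denoted by $I$.

*1. One round.* Let $Z\sim\nu$, where $\nu$ is regular, has mean $\theta_\nu$ and satisfies $\mathrm{KL}(\nu\|\Gamma)\le55m$. For $\beta>0$, define

$$\Phi(\beta)=\max_\pi\ \beta\,\mathbb E_\nu\ln\sum_{t\in T}\pi_te^{\langle t,Z-\theta_\nu\rangle/\beta},$$

where $\pi$ ranges over probability vectors on $T$. Let $\tau$ be any $T$-valued random variable, jointly distributed with $Z$. The Gibbs variational principle, with $\pi$ equal to the law of $\tau$, gives

$$\mathbb E\langle\tau,Z-\theta_\nu\rangle-\beta I(\tau;Z)\le\Phi(\beta).\tag{8}$$

Now take a maximizing $\pi$ and draw $\tau_\beta$ according to

$$\mathbb P(\tau_\beta=t\mid Z)\propto\pi_te^{\langle t,Z-\theta_\nu\rangle/\beta}.\tag{9}$$

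Equality holds in (8) for $\tau_\beta$. Indeed, it holds when $I(\tau_\beta;Z)$ is replaced by the mean divergence of (9) from $\pi$, and that quantity is at least $I(\tau_\beta;Z)$. Write $J(\beta)=I(\tau_\beta;Z)$, so that $J(\beta)\le\ln|T|\le m$. The normalized probabilities (9) are log-concave functions of $Z$. Hence the conditional law of $Z$ given $\tau_\beta$ is again regular.

We next choose $\beta$ among the numbers $\beta_j=2^j\rho/\sqrt m$. The support function of $\operatorname{conv}T\cap\rho B$ is $\rho$-Lipschitz and does not exceed $\|\cdot\|_T$. Taking $\pi$ uniform, and applying (7) to this function and to the mean, we get

$$\Phi(\beta_0)\ge\mathbb E_\nu\|Z-\theta_\nu\|_T-\beta_0m\ge W-2\rho\sqrt{110m}-\eta\ge W-22\eta .$$

By Jensen's inequality and (6), $\Phi(\beta_k)\le R^2/(2\beta_k)\le\eta$. Substituting $\tau_\beta$ into (8) with parameter $2\beta$ gives $\Phi(\beta)-\Phi(2\beta)\le\beta J(\beta)$. Summing over $j<k$, we find $\beta\in\{\beta_0,\dots,\beta_{k-1}\}$ with

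$$\beta J(\beta)\ge\frac{W-23\eta}k\ge52\eta.\tag{10}$$

A *round* consists of drawing $\tau_\beta$ for this $\beta$.

*2. Repeating the rounds.* Start with $Z\sim\Gamma$. For a history $v$ of outcomes, let $\nu_v$ be the conditional law of $Z$. Let $S_v$ be the sum of the values $J(\beta)$ over the rounds already made. Stop if $S_v\ge10m$ or $\mathrm{KL}(\nu_v\|\Gamma)>55m$. Otherwise, make a round for $\nu_v$, and denote its information by $J_v$.

By (10), $J_v\ge52\eta/\beta_k$, so there are finitely many histories. Let $U$ be the final history. Then $S_U\le11m$.

A round at $v$ increases $\mathrm{KL}(\nu_v\|\Gamma)$ by exactly $J_v$ in expectation. Thus $\mathrm{KL}(\nu_v\|\Gamma)-S_v$ is a martingale, and

$$\mathbb E\,\mathrm{KL}(\nu_U\|\Gamma)\le11m,\qquad \mathbb E\big[\mathrm{KL}(\nu_U\|\Gamma)\mid v\big]\le66m\tag{11}$$

for every nonfinal $v$. By Markov's inequality, the final divergence exceeds $55m$ with probability at most $1/5$. Consequently,

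$$\sum_{v\text{ nonfinal}}\mathbb P(v)J_v=\mathbb ES_U\ge8m.\tag{12}$$

*3. Rounding the conditional mean.* Let $\theta=\mathbb E[Z\mid U]$ and $\kappa=1+\lfloor|\theta|/\sqrt m\rfloor$. Approximate $\theta/(\kappa\sqrt m)\in B$ by $\theta'\in\Theta$, and put $\hat\theta=\kappa\sqrt m\,\theta'$. Then $\hat\theta$ is a function of $U$, and $\|\theta-\hat\theta\|_T\le\kappa\eta$.

By (7) and (11), $\mathbb E\kappa\le1+\sqrt{22}<6$ and $\mathbb E[\kappa\mid v]\le1+\sqrt{132}<13$. A positive integer random variable with mean $a$ has entropy at most $1+\ln a$. Hence the Shannon entropy $H(\hat\theta)$ and the rounding error satisfy

$$H(\hat\theta)\le m+1+\ln6<4m,\qquad\mathbb E\big[\|\theta-\hat\theta\|_T\mid v\big]\le13\eta.\tag{13}$$

*4. The rounded mean retains half of each round.* Fix a nonfinal $v$ and condition on it throughout this step. Let $\tau$ be the outcome of the round at $v$, and let $\beta$ be its parameter. Using fresh randomness, draw $\tau'$ from the conditional law of $\tau$ given $\hat\theta$. The pairs $(\tau,\hat\theta)$ and $(\tau',\hat\theta)$ have the same law, and $Z\to\hat\theta\to\tau'$ is a Markov chain. Thus

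$$I(\tau';Z\mid v)\le I(\tau;\hat\theta\mid v).$$

Both $\tau$ and $\tau'$ are conditionally independent of $Z$ given $U$. Therefore $Z$ may be replaced by $\theta$ in $\mathbb E\langle\tau,Z\rangle$ and in $\mathbb E\langle\tau',Z\rangle$. By (13), replacing $\theta$ by $\hat\theta$ changes each of these expectations by at most $13\eta$, after which they coincide. Since also $\mathbb E\tau'=\mathbb E\tau$,

$$\mathbb E\langle\tau',Z-\theta_{\nu_v}\rangle\ge\mathbb E\langle\tau,Z-\theta_{\nu_v}\rangle-26\eta .$$

Apply (8) to $\tau'$, and recall that it is an equality for $\tau$. Together with (10), this gives

$$I(\tau;\hat\theta\mid v)\ge I(\tau';Z\mid v)\ge J_v-\frac{26\eta}\beta\ge\frac{J_v}2 .$$

Finally, the chain rule and (12) yield

$$H(\hat\theta)\ge I(U;\hat\theta)=\sum_{v\text{ nonfinal}}\mathbb P(v)\,I(\tau;\hat\theta\mid v)\ge4m,$$

which contradicts (13). ∎

The dual covering is supplied by the theorem of Artstein, Milman and Szarek [20]. We use it in the following form. There are absolute constants $c_1,c_2\ge1$ such that, if a symmetric convex compact set $A$ can be covered by $P$ balls of radius $\rho$, then $B$ has a $c_1\rho$-net of at most $P^{c_2}$ points in the seminorm $\theta\mapsto\max_{a\in A}\langle a,\theta\rangle$. If $A$ has empty interior, the theorem is applied in its linear span.

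**Theorem 2.** *Let assumptions 1–3 hold in the Euclidean norm, let $N\ge1$, and put $\Lambda=\ln(2+D/e_N)$. Then $Q$ has an $(e_N\Lambda/\sqrt N,\,CN)$-prior. With this prior, the algorithm makes at most $CN$ oracle calls and returns $x\in Q$ with*

$$F(x)-F_*\le\frac{256Le_N^2\Lambda^2}{N^2}+16N\delta .$$

**Proof.** Cover $Q$ by at most $2^N$ balls of radius $e_N$, each meeting $Q$. Choose a point of $Q$ in each ball, and denote the resulting set by $S$. Put $K=\operatorname{conv}S\subset Q$ and $T=S-S$. Then $Q\subset K+2e_NB$, $T\subset DB$ and $|T|\le4^N$.

The set $\operatorname{conv}T=K-K$ is covered by $4^N$ balls of radius $2e_N$. By [20], Lemma 4 applies with $R=D$, $\rho=2c_1e_N$ and $m=c_2N\ln4$. Hence

$$w\big((K-K)\cap2e_NB\big)\le Ce_N\Lambda\sqrt N .$$

Apply Lemma 3 with $\rho=2e_N$, $m_0=N\ln2$ and $r=e_N\Lambda/\sqrt N$. Since $e_N\le D$, we have $\Lambda\ge1$, and we obtain an $(r,CN)$-prior.

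The set $Q$ contains a segment of length $D$, so $e_N\ge2^{-N-1}D$ and $\ln(1+D/r)\le CN$. Theorem 1 now gives the result. ∎

## 4. CONSEQUENCES

All upper bounds in Sections 4.1–4.5 hold for arbitrary models (3) in the Euclidean norm. We write them for $\delta=0$; for $\delta>0$, add $16N\delta$. We compare them with the following version of the classical lower bound [4, 5], which holds already for the exact gradient oracle.

**Proposition 1.** *Suppose that $Q$ contains an $N$-dimensional cube with side $2s$. For every deterministic method making fewer than $N$ calls, there is a convex function with $L$-Lipschitz gradient on which its error is at least $Ls^2/(16N)$.*

### 4.1. Balls, Fixed Dimension and Ellipsoids

The function $\rho\ln(2+D/\rho)$ increases with $\rho$, so any upper bound for $e_N$ may be substituted in (2). The bound $e_N\le D$ gives the fast gradient rate $CLD^2/N^2$. The volume bound $e_N\le3D\,2^{-N/n}$ gives linear convergence.

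For the ellipsoid with semiaxes $j^{-a}$, $1\le j\le n$, where $a>0$, one has $e_N=O(N^{-a})$ uniformly in $n$ [21]. Theorem 2 gives the error $O(LN^{-2-2a}\ln^2(N+1))$. If $n\ge N$, the ellipsoid contains a cube with $s=N^{-a-1/2}$, so the lower bound is $LN^{-2-2a}/16$. Thus the exponent given by (2) cannot be improved for any power decay of the entropy numbers.

### 4.2. Monotonicity Constraints

Let $Q=\{x:0\le x_1\le\dots\le x_n\le n^{-1/2}\}$. This is the set of nondecreasing $[0,1]$-valued functions on $n$ points, with the mean square norm. It has $D=1$ and $e_N\le C/N$ for all $n$ [22, Theorem 2.7.5]. Hence $CN$ calls give

$$F(x)-F_*\le\frac{CL\ln^2(N+1)}{N^4}.$$

For $n\ge N$, split the coordinates into $N$ consecutive blocks, each of size at least $n/(2N)$. Let $\sqrt n\,x$ be constant on the $j$th block, with any value in $[(j-1)/N,j/N]$. These points form a box containing a cube with $s=(2N)^{-3/2}$. The lower bound is therefore $L/(128N^4)$, and the optimal exponent is 4.

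### 4.3. Gaussian Width and the Nuclear Norm

By Sudakov's inequality [21], $e_N\le Cw(Q)/\sqrt N$. Also $D\le\sqrt{2\pi}\,w(Q)$ and $w(Q-Q)=2w(Q)$. Lemma 3 with $K=Q$, $\rho=2e_N$ and $r=w(Q)/N$ gives an $(r,CN)$-prior. Thus, for every $Q$, $CN$ calls give

$$F(x)-F_*\le\frac{256Lw(Q)^2}{N^3},$$

with no logarithmic factor.

Consider the unit nuclear norm ball of $d\times d$ matrices, with the Frobenius norm in (3). Here $w(Q)\le2\sqrt d$, so the error is at most $CLd/N^3$. This is optimal for $d\le N\le d^2$. Indeed, put $k=\lceil N/d\rceil$. Every matrix supported on the first $k$ rows with Frobenius norm at most $k^{-1/2}$ lies in $Q$. This gives a cube with $s=(kN)^{-1/2}$ and the lower bound $Ld/(32N^3)$.

### 4.4. The $\ell_p$-Balls

For sets adapted to a coordinate system, a product prior can be better than the one in Section 3.

**Lemma 5.** *Let $0\in Q$, $s>0$ and $S\subset\{1,\dots,n\}$. Then $Q$ has a $(2s,m)$-prior with*

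$$m=\max_{x\in Q}\sum_{i\notin S}\min\left\{\frac{|x_i|}s,\frac{x_i^2}{s^2}\right\}+|S|\left(1+\ln\left(1+\frac Ds\right)\right).$$

**Proof.** By scaling, assume $s=1$. Let the coordinates of $\xi$ be independent, with the logistic density $p(t)=1/(4\cosh^2(t/2))$. They have mean zero and variance $\pi^2/3$, so $\mathbb E|\langle g,\xi\rangle|\le2|g|$. The function $v=-\ln p$ satisfies $|v'|\le1$, $0\le v''\le1/2$ and $\mathbb Ev'(\xi_i)=0$.

We take $\mu=\prod_i\mu_i$, so that divergences add over coordinates. For $i\notin S$, let $\mu_i=p$. The divergence in this coordinate is

$$\mathbb E[v(\xi_i+x_i)-v(\xi_i)]\le\min\{|x_i|,x_i^2\}.$$

For $i\in S$, let $\mu_i$ be the convolution of $p$ with the uniform density on $[-D-1,D+1]$, which is log-concave. Since $|x_i|\le D$ and $|v'|\le1$, we have $\mu_i(t)\ge p(t-x_i)/(e(D+1))$. The divergence is therefore at most $1+\ln(1+D)$. ∎

Let $Q$ be the $\ell_p$-ball of radius $R$, where $1\le p\le2$. Take $S=\emptyset$ and $s=RN^{-1/p}$. Since $\min\{|a|,a^2\}\le|a|^p$, we get $m\le N$. Hence $CN$ calls give

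$$F(x)-F_*\le\frac{1024LR^2}{N^{1+2/p}}.\tag{14}$$

For $n\ge N$, Proposition 1 with the same $s$ gives the lower bound $LR^2/(16N^{1+2/p})$. In particular, no logarithmic factor is needed for smooth minimization over the $\ell_1$-ball. This answers the question of [12] for that class of problems.

**Remark 2.** For $p=1$ and $n>2^N$, we have $e_N\ge R/\sqrt2$. Comparison with (14) shows that (2) is not sharp for every set.

### 4.5. Unconditional Sets

Suppose that $Q$ is *unconditional*, that is, invariant under changes of the signs of coordinates. Its best $N$-term approximation error is

$$\sigma_N=\max_{x\in Q}\ \min\{|x-z|:\ z\text{ has at most }N\text{ nonzero coordinates}\}.$$

For such sets, this quantity determines the complexity up to one logarithm, independently of the dimension.

**Theorem 3.** *Let $Q$ be unconditional, let the norm be Euclidean, and let $\sigma_N>0$. Then $CN\ln(2+ND/\sigma_N)$ oracle calls give the error at most $1024L\sigma_N^2/N^2+16N\delta$. Every deterministic method with fewer than $N$ calls has worst-case error at least $L\sigma_N^2/(32N^2)$, even for $\delta=0$.*

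**Proof.** Put $s=\sigma_N/\sqrt N$. Each $x\in Q$ has at most $2N$ coordinates exceeding $s$ in modulus. The squares of its other coordinates sum to at most $2Ns^2$. Write $x_A$ for the vector obtained from $x$ by setting the coordinates outside $A$ to zero. It also belongs to $Q$.

Start with $S=\emptyset$. While possible, choose $x^j\in Q$ and a set $A_j$ disjoint from $S$ such that $1\le k_j:=|A_j|\le2N$ and $|x^j_i|>4Ns/k_j$ on $A_j$. Add $A_j$ to $S$.

Suppose that $k=|S|$ exceeds $2N$ for the first time. Then $k\le4N$, and the point $\sum_j(k_j/k)x^j_{A_j}\in Q$ has $k$ coordinates exceeding $s$ in modulus. This is impossible, so the process ends with $|S|\le2N$.

For every $x\in Q$ and $k\le2N$, the $k$th largest modulus of a coordinate outside $S$ is now at most $4Ns/k$. Lemma 5 gives

$$m\le2N+4N(1+\ln2N)+2N\big(1+\ln(1+D/s)\big),$$

and the upper bound follows from Theorem 1.

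For the lower bound, let $x$ attain $\sigma_N$, and put $s'=\sigma_N/\sqrt{2N}$. We find $N$ disjoint sets $A_j$ with $|x_{A_j}|\ge s'$. If the $N$ largest coordinates of $x$ are all at least $s'$ in modulus, take singletons. Otherwise, all the remaining coordinates are smaller than $s'$, and their squares sum to $2Ns'^2$. Grouping them greedily gives $N$ blocks with squared norms in $[s'^2,2s'^2)$.

In both cases, $Q$ contains all points $\sum_jc_jx_{A_j}$ with $|c_j|\le1$. It therefore contains a cube with side $2s'$, and Proposition 1 applies. ∎

### 4.6. Other Classes of Functions

The method uses $F$ only through (3). The upper bounds therefore apply to the composite, minimax and superposition models listed in [1, Section 4], over a compact feasible set.

Suppose next that $F$ has a $\nu$-Hölder (sub)gradient with known constant $L_\nu$, where $0\le\nu\le1$. For every $\delta>0$, its linearization is a $(\delta,L)$-model with $L=L_\nu^{2/(1+\nu)}\delta^{-(1-\nu)/(1+\nu)}$ [3]. Taking $\delta=L_\nu(r/N)^{1+\nu}$ in (5) gives the error $272L_\nu r^{1+\nu}/N^\nu$. With the prior of Theorem 2, $CN$ calls yield

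$$F(x)-F_*\le\frac{272\,L_\nu(e_N\Lambda)^{1+\nu}}{N^{(1+3\nu)/2}} .$$

This is the classical estimate with the radius replaced by $e_N\Lambda$. The case $\nu=0$ covers nonsmooth Lipschitz functions.

## 5. CONCLUSIONS

In the Euclidean norm, the estimate of the fast gradient method with a $(\delta,L)$-model can be attained with an entropy number of the feasible set in place of its radius, at the cost of a logarithmic factor. This holds for every convex compact set, with constants independent of the dimension. For unconditional sets, the deterministic complexity with an exact model is determined up to a logarithm by best $N$-term approximation.

We have not found a quantity that determines the complexity for every set; Remark 2 shows that entropy alone does not. The entropy bound is proved only for the Euclidean norm, and the lower bounds only for deterministic methods. The method computes centers of gravity and, in Theorem 2, uses a net of exponential size, so we make no claim about its arithmetic cost. Unlike the method of [1], it also takes $L$ as an input.

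## APPENDIX

**Proof of Proposition 1.** We use a resisting oracle with local smoothing, as in [4, 5]. Let $z_1(x),\dots,z_N(x)$ be orthonormal coordinates along the edges of the cube, vanishing at its center. We may assume that the method makes $N-1$ calls, at $y_1,\dots,y_{N-1}$, and returns $y_N$. Put $\alpha=s/(2N)$ and $g=L\alpha/4$.

Given $y_t$, choose an unused index $i_t$ maximizing $|z_i(y_t)|$. Choose a sign $\epsilon_t$ with $\epsilon_tz_{i_t}(y_t)\ge0$. Define

$$G_t(x)=\max_{j\le t}\{\epsilon_jz_{i_j}(x)-j\alpha\},\qquad F_t(x)=\min_{u\in\mathbb R^n}\left\{gG_t(u)+\frac L2|x-u|^2\right\}.$$

The oracle answers with $F_t(y_t)$ and $\nabla F_t(y_t)$. Each $F_t$ is convex and has an $L$-Lipschitz gradient. Since $G_t$ is 1-Lipschitz, the minimizing $u$ lies within $g/L=\alpha/4$ of $x$, and

$$gG_t-\frac{g\alpha}8\le F_t\le gG_t .$$

At $y_t$, every affine piece with $j>t$ lies below the $t$th piece by at least $\alpha$. Hence $G_N=G_t$ within distance $\alpha/2$ of $y_t$, and $F_N=F_t$ within distance $\alpha/4$. All answers are therefore those of the single function $F=F_N$.

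Since $G_N(y_N)\ge-N\alpha=-s/2$, we have $F(y_N)\ge-gs/2-g\alpha/8$. At the vertex of the cube with $z_{i_j}=-\epsilon_js$ for all $j$, we have $F\le-gs-g\alpha$. The error is thus at least $gs/2=Ls^2/(16N)$. ∎
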